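\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\LL}{\mathfrak{L}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\fe}{\mathfrak{e}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\fr}{\mathfrak{r}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\fw}{\mathfrak{w}}
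\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\core}{core}
\DeclareMathOperator{\spn}{span}

\title{Strongly accessible control systems with symmetries of full rank are generically flat}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study what an infinite-dimensional Lie algebra of infinitesimal symmetries says about a smooth accessible control-affine system with $m$ inputs. Suppose that the generic orbits of the algebra in the $k$-jets of trajectories have dimension $pk+O(1)$. Under a regularity assumption, automatic in the analytic case, we prove that around generic jets the system is dynamically feedback equivalent to the product of $p$ integrators and a system with $m-p$ inputs, on which the symmetries act through a finite-dimensional algebra. In particular, a strongly accessible system with $p=m$ is flat around generic jets. The same is true of every analytic strongly accessible system whose symmetry algebra is isomorphic, as an abstract Lie algebra, to that of a controllable linear system with as many inputs.
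\end{abstract}

\section{Introduction}

Schmoderer and Respondek \cite{SR} showed that the conic null-forms in $\RR^3$, among them the Dubins car, can be recognised from their three-dimensional symmetry algebras together with some pointwise conditions. They asked to what extent other transitive finite-dimensional algebras determine a control-affine system. Their proof discards several cases because the symmetry algebra would be infinite-dimensional. Here we treat that side of the question, for any number of states and inputs. The basic system with an infinite-dimensional symmetry algebra is the simplest null-form of all,
\[
\Lambda_p:\quad \dot y=w,\qquad y,w\in\RR^p .
\]
We prove that, locally, generically and up to dynamic feedback, it accounts for all but finitely many symmetries.

The size of a symmetry algebra $\LL$ is measured by its \emph{rank} $p$, defined by the growth $pk+O(1)$ of the dimension of its generic orbits in the $k$-jets of trajectories. Informally, $p$ is the number of arbitrary functions of time by which the symmetries can move one trajectory. Let $\Sigma$ be accessible with $m$ inputs, and let $\LL$ be regular in the sense defined below. Around generic jets we obtain a dynamic feedback equivalence
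\[
\Sigma\;\simeq\;\Sigma_1\times\Lambda_p ,
\]
where $\Sigma_1$ has $m-p$ inputs and $\LL$ acts on $\Sigma_1$ through a finite-dimensional algebra (Theorem~\ref{thm:split}).

This has two consequences. First, a strongly accessible system with $p=m$ is generically flat (Theorem~\ref{thm:flat}). Thus flatness can be proved by counting dimensions of orbits, without guessing a flat output. Second, among analytic strongly accessible systems with $m$ inputs, the controllable linear ones are determined by their abstract symmetry algebras, generically and up to dynamic feedback (Theorem~\ref{thm:abstract}). This is an infinite-dimensional counterpart of the theorem of \cite{SR}, and it needs no transversality condition.

Symmetries and flatness have long been studied together; see \cite{MMR}. Respondek \cite{Res} starts from a flat system and describes its symmetries by arbitrary functions, whereas we argue in the opposite direction. Clelland, Klotz and Vassiliou \cite{CKV} obtain dynamic linearisations from a finite-dimensional symmetry group, assuming a static feedback linearisable quotient and a further linearisation condition. Respondek and Tall \cite{RT} show that a non-linearisable single-input system has very few symmetries near an equilibrium with controllable linear approximation. For distributions, Doubrov and Radko \cite{DR} describe the symbols of infinite type, and Kruglikov \cite{Kr} gives criteria of finite-dimensionality and treats distributions of rank $2$ and $3$ with infinitely many symmetries. To our knowledge, neither the splitting of all $p$ functions nor the implication from full rank to flatness appears in the literature.

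Our proof adapts Guillemin's Jordan--H\"older theory \cite{G68} to Lie algebras over a differential field. Connected components and current algebras are used as in the theories of differential algebraic groups \cite{Cas} and Lie pseudoalgebras \cite{BDK}. Controllability is expressed as absence of torsion, following Fliess \cite{Fl}.

\subsection{Outline of the paper}

The next subsection defines dynamic equivalence and the rank. In Section~\ref{sec:main} we attach to $\LL$ a Lie algebra of formal vector fields and establish the algebraic lemmas that we need. We then state and prove the splitting and flatness theorems, and finally the characterisation by the abstract algebra.

\subsection{Preliminaries}

All objects are $C^\infty$-smooth unless we say that they are analytic.

\paragraph{Control-affine systems.}
We consider
\[
\Sigma:\quad \dot x=f(x)+\sum_{i=1}^m g_i(x)u_i ,
\]
where $x$ lies in a connected open set $X\subset\RR^n$ and the $g_i$ are everywhere independent. The system is \emph{accessible} if the Lie algebra generated by $f,g_1,\dots,g_m$ spans the tangent space on a dense set. It is \emph{strongly accessible} if the ideal generated by the $g_i$ does.

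Let $J^0=X$, and let $J^k$ be the space of $k$-jets of trajectories, with coordinates $(x,u,\dots,u^{(k-1)})$. The limit $J^\infty$ carries the product topology and the total time derivative $D$. Functions on open subsets of $J^\infty$ depend on finitely many coordinates.

Two systems are \emph{dynamically equivalent} around given jets if there are mutually inverse smooth maps between neighbourhoods of those jets that intertwine the total derivatives. This is equivalence by endogenous dynamic feedback \cite{FLMR}, and it preserves time. The system $\Sigma$ is \emph{flat} around a jet if it is dynamically equivalent there to $\Lambda_m$.

Suppose that functions $z=(z_1,\dots,z_s)$ satisfy $Dz=\varphi(z)$. Looking at the highest derivative of $u$ involved, we see that locally $z=z(x)$, with $g_iz=0$ and $fz=\varphi(z)$. Hence $z$ is locally constant if $\Sigma$ is strongly accessible, and also if $\Sigma$ is accessible and $\varphi=0$.

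\paragraph{Infinitesimal symmetries.}
As in \cite{SR}, a vector field $b$ on $X$ is an \emph{infinitesimal symmetry} if $[b,f]$ and all $[b,g_i]$ lie in $\spn\{g_1,\dots,g_m\}$. It then prolongs to every $J^k$. The prolongation, again denoted by $b$, commutes with $D$.

Let $\LL$ be any Lie algebra of infinitesimal symmetries. For $\theta\in J^k$ put
\[
r_k(\theta)=\dim\{b(\theta):b\in\LL\},\qquad r_k=\max_{\theta}r_k(\theta).
\]
We call $\LL$ \emph{regular} if, for every $k$, the maximum is attained on a dense subset of $J^k$. This always holds when $\Sigma$ and $\LL$ are analytic. We will see that, for regular $\LL$, the differences $r_{k+1}-r_k$ are eventually equal to an integer $p$ with $0\le p\le m$. This integer is the \emph{rank} of $\LL$.

\section{Main results}\label{sec:main}

Throughout this section $\LL$ is a regular Lie algebra of infinitesimal symmetries of $\Sigma$.

\subsection{The formal symmetry algebra}

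\paragraph{A field of functions.}
In this paragraph, open sets are preimages in $J^\infty$ of open subsets of some $J^k$. Fix a non-empty open set $\OO$. By regularity there are non-empty open sets $\OO\supset\OO_0\supset\OO_1\supset\cdots$ such that on $\OO_k$ some $r_k$ fixed elements of $\LL$ are independent as vector fields on $J^k$. Let $\FF$ be a maximal filter of non-empty open sets containing all these sets.

By maximality, a dense open subset of a member of $\FF$ is a member. Also, if the union of two open sets is a member, then so is one of them. Let $\KK$ be the ring of smooth functions defined on members of $\FF$, two functions being identified if they agree on a member. Every function is positive, negative or identically zero on some member, so $\KK$ is an ordered field.

Any construction that can be made locally on a member of $\FF$ in $J^k$ can be made over $\KK$. Indeed, it suffices to perform it on disjoint small open sets with dense union. In particular, positive elements have square roots and irreducible polynomials of odd degree have roots. So $\KK$ is real closed, and $\KK'=\KK(i)$ is algebraically closed.

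Let $\Omega$ be the $\KK$-space of one-forms, with basis $dx,du,d\dot u,\dots$. Elements of its full dual are called vector fields; they act on $\KK$ as derivations. A subspace of $\Omega$ is \emph{exact} if it is spanned by differentials of functions.

\begin{lemma}\label{lem:frob}
Let $\Theta\subset\Omega$ be exact.
\begin{enumerate}
\item[(a)] If $\Theta_1=\Theta+\spn\{\omega_1,\dots,\omega_N\}$ and $d\omega_j\in\Theta_1\wedge\Omega$ for all $j$, then $\Theta_1$ is exact. The same holds over $\KK'$ for complex forms $\omega_j$, provided that the $\omega_j$ and $\bar\omega_j$ are independent modulo $\Theta$.
\item[(b)] If $d\omega\in\Theta\wedge\Omega$, then $\omega\equiv dy$ modulo $\Theta$ for some $y\in\KK$.
\item[(c)] If a matrix $\Gamma$ of one-forms satisfies $d\Gamma+\Gamma\wedge\Gamma\equiv0$ modulo $\Theta$, then $dB+\Gamma B\equiv0$ modulo $\Theta$ for some invertible matrix $B$ over $\KK$.
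\end{enumerate}
\end{lemma}

\begin{proof}
Each hypothesis involves only finitely many differentials from $\Theta$, so we may work on some $J^k$. The statements are then the Frobenius theorem, Nirenberg's complex Frobenius theorem \cite{Nir}, and the Poincar\'e lemma, with parameters.
\end{proof}

\paragraph{Linearly compact spaces.}
A linearly compact space $V$ is a product of copies of the discrete field $\KK$, and $V^*$ denotes its continuous dual. We use the following standard facts \cite{G68}. Open subspaces have finite codimension. Continuous linear images of closed subspaces, and sums of two closed subspaces, are closed. If $(V_j)$ is a decreasing chain of closed subspaces, then every open subspace containing $\bigcap V_j$ contains some $V_j$, and $\bigcap(V_j+A)=(\bigcap V_j)+A$ for closed $A$.

In a linearly compact Lie algebra, $[A,B]$ denotes the closed span of the brackets. \emph{Simple} means non-abelian and without non-trivial closed ideals. A \emph{derivation} $\delta$ is continuous, but it may act on scalars: $\delta(ca)=\delta(c)a+c\,\delta a$ for some derivation of $\KK$.

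Let $V$ carry a continuous additive operator $D$ with $D(ca)=D(c)a+c\,Da$. Then $V^*$ is a module over the ring $\KK[D]$ of differential operators, by
\[
(D\lambda)(a)=D(\lambda(a))-\lambda(Da).
\]
This ring is a left and right principal ideal domain. Hence finitely generated modules are Noetherian; they are free if torsion-free, and finite-dimensional if torsion. The \emph{rank} of $V$ is the rank of $V^*$.

Let $V^\circ$ be the annihilator of the torsion submodule of $V^*$, that is, the intersection of all open $D$-stable subspaces. We call $V$ \emph{connected} if $V=V^\circ$. The space $V^\circ$ is connected, and a continuous surjection $V\to V_1$ commuting with $D$ maps $V^\circ$ onto $V_1^\circ$. For a closed subspace $A$ we put
\[
A_j=\{a: a,Da,\dots,D^ja\in A\},\qquad \core A=\bigcap_jA_j .
\]
Then $(\core A)^\perp=\KK[D]A^\perp$. The same terminology applies to any derivation $\delta$ in place of $D$.

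\paragraph{The algebra $\fg$.}
For $b\in\LL$, let $\hat b=b(x+\zeta)$ be its Taylor series, a formal vector field in $\zeta=(\zeta_1,\dots,\zeta_n)$ with coefficients in $\KK$. Let $\fg$ be the closure of the $\KK$-span of all $\hat b$. It is a linearly compact Lie algebra over $\KK$.

For a vector field $\xi$ and $a\in\fg$ set
\[
\partial_\xi a=\xi(a)-\sum_i\xi(x_i)\frac{\partial a}{\partial\zeta_i},
\]
where $\xi(a)$ is computed coefficientwise. This derivation annihilates every $\hat b$, so it preserves $\fg$. We write $D$ for $\partial_D$.

Each component of the prolongation of $b$ is a fixed $\KK$-linear combination of finitely many derivatives of $b$. So there is a continuous $\KK$-linear map $\rho$ from $\fg$ to vector fields with $\rho(\hat b)=b$. Put $\nabla_a=\partial_{\rho a}+\ad a$. Explicitly, $\nabla_ac=(\rho a)(c)+[a-a(0),c]$. The identities
\begin{gather}
[\partial_\xi,\partial_\eta]=\partial_{[\xi,\eta]},\qquad [D,\rho a]=\rho(Da),\label{eq:flat}\\
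[\rho a,\rho c]=\rho\big(\partial_{\rho a}c-\partial_{\rho c}a+[a,c]\big)=\rho\big(\nabla_ac-\nabla_ca-[a,c]\big)\label{eq:anchor}
\end{gather}
are immediate on the span of the $\hat b$, and extend to $\fg$ by continuity.

A closed subspace is \emph{equivariant} if it is stable under all $\nabla_a$. It is enough to check this for the operators $\nabla_{\hat b}$, which commute with $D$. Therefore sums, intersections, brackets and cores of equivariant subspaces are equivariant. So is $V^\circ$ when $V$ is equivariant and $D$-stable. We call a closed subspace \emph{invariant} if it is equivariant and $D$-stable. These terms also apply in invariant subquotients of $\fg$.

The subalgebra $\fg^+=\{a:a(0)=0\}$ is open and equivariant. Since the $dx_i$ generate the $\KK[D]$-module $\Omega$, we have
\[
\fh:=\ker\rho=\core\fg^+ .
\]
For a closed subspace $\fk\supset\fh$, let $\Omega_\fk\subset\Omega$ be the annihilator of $\rho(\fk)$. For $\fh\subset\fk\subset\fl$ we have $\Omega_\fk/\Omega_\fl=(\fl/\fk)^*$.

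In particular, $(\fg/\fh)^*=\Omega/\Omega_\fg$ is finitely generated. The images in it of $dx,D\,dx,\dots,D^kdx$ span a space of dimension $r_k$. So the differences $r_{k+1}-r_k$ are non-increasing, and their limit $p$ is the rank of $\fg/\fh$.

A subalgebra is \emph{admissible} if it is the core of an open equivariant subalgebra $\fp$ of $\fg$ containing $\fh$. The space $\Omega_\fg$ is exact, by the Frobenius theorem on each $J^k$. By \eqref{eq:anchor}, $\rho(\fp)$ is involutive, so $\Omega_\fp$ is exact by Lemma~\ref{lem:frob}(a). Hence \emph{$\Omega_\fk=\KK[D]\Omega_\fp$ is exact for every admissible $\fk=\core\fp$}.

\begin{lemma}\label{lem:adm}
Let $\fl$ be admissible.
\begin{enumerate}
\item[(a)] If $\fq\supset\fh$ is an open equivariant subalgebra of $\fl$, then $\core\fq$ is admissible.
\item[(b)] If $\fk\subset\fl$ is admissible and $\fa$ is an invariant ideal of $\fl$, then $\fk+\fa$ is admissible.
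\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $\fl=\core\fp=\bigcap\fp_j$; each $\fp_j$ is an open equivariant subalgebra of $\fg$. Write $\fq=\fl\cap\bigcap_i\ker\lambda_i$ with finitely many $\lambda_i\in\fg^*$, and put $\fq^j=\fp_j\cap\bigcap_i\ker\lambda_i$. Then $\fq^\perp=\bigcup_j(\fq^j)^\perp$.

The forms $\lambda_i([\cdot,\cdot])$ belong to $\fq^\perp\wedge\fg^*$. The functionals $\nabla_a\lambda_i$, $a\in\fg$, span a finite-dimensional subspace of $\fq^\perp$. For large $j$ both statements hold with $\fq^j$ in place of $\fq$. Thus $\fq^j$ is an open equivariant subalgebra of $\fg$, and its core is $\core\fq$.

(b) Write $\fk=\core\fp$. The open equivariant subalgebras $(\fp_j\cap\fl)+\fa$ of $\fl$ decrease to $\fk+\fa$. Their cores also decrease to $\fk+\fa$, and they stabilise because $(\fg/\fh)^*$ is Noetherian. Now apply (a).
\end{proof}

\subsection{Linearly compact Lie algebras with a derivation}

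\begin{lemma}\label{lem:conn}
Let $\beta:V\times V_1\to N$ be a continuous bilinear map for which $D$ satisfies the Leibniz rule. If $V$ is connected and $\dim N<\infty$, then $\beta=0$. Consequently, if $\fa$ is a closed $D$-stable ideal of a linearly compact Lie algebra, then $\fa^\circ$ is an ideal, and $[\fa,\fa]$ is connected whenever $\fa$ is.
\end{lemma}

\begin{proof}
The left kernel of $\beta$ is open and $D$-stable, so it equals $V$. For the consequences, apply this to the bracket taken modulo an arbitrary open $D$-stable subspace of $\fa$, respectively of $[\fa,\fa]$.
\end{proof}

\begin{lemma}\label{lem:current}
Let $I$ be a closed ideal of a linearly compact Lie algebra $\fa$ such that $S=\fa/I$ is simple. Let $\delta$ be a derivation with $\delta I\not\subset I$. Put $I^0=\fa$ and $I^j=\{a:a,\delta a,\dots,\delta^{j-1}a\in I\}$.
\begin{enumerate}
\item[(a)] The map $\delta^j:I^j/I^{j+1}\to S$ is bijective for every $j$. Hence a basis of $S^*$ is a basis of a free $\KK[\delta]$-submodule of $\fa^*$.
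\item[(b)] If $\fa=[\fa,\fa]$ and $\fn=\bigcap I^j$ is finite-dimensional and central, then $\fn=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By the Leibniz rule, each $I^j$ is an ideal. The map in question is linear and injective, and its image is a closed ideal of $S$. For $a\in I^j$ and $c\in I^1$ we have $[a,c]\in I^{j+1}$ and
\begin{equation}\label{eq:raise}
\delta^{j+1}[a,c]\equiv(j+1)[\delta^ja,\delta c]\mod I .
\end{equation}
The image is non-zero for $j=1$, and by \eqref{eq:raise} and induction it equals $S$ for all $j$. Finally, if $\sum_{i\le j}\delta^i\lambda_i=0$ with $\lambda_i\in S^*$, then evaluation on $I^j$ gives $\lambda_j=0$.

(b) Put $C_j=[\fa,I^j]$. By (a), $C_j+\fn=I^j$, and clearly $\delta C_{j+1}\subset C_j$. Since $\fn$ is central and finite-dimensional, continuity of the bracket gives $C_j\cap\fn=0$ for large $j$.

Suppose that $C_j\cap\fn=0$ with $j\ge1$, and consider the closed ideal $C=C_j+\delta C_j$. Let $c+\delta a\in\fn$ with $a,c\in C_j$. Then $\delta a\in I^j$, so $a\in C_j\cap I^{j+1}=C_{j+1}$. Hence $c+\delta a\in C_j\cap\fn=0$. Thus $C\cap\fn=0$. By (a), $C+\fn=I^{j-1}$, so $C_{j-1}\subset C$. By descending induction, $C_0=\fa$ meets $\fn$ trivially.
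\end{proof}

We need the following known facts over the algebraically closed field $\KK'$; see \cite{Car,G70} and \cite[Section~6, in particular Proposition~6.12]{BDK}.
\begin{itemize}
\item An infinite-dimensional simple linearly compact Lie algebra $Q$ is one of the algebras $\mathsf W_N$, $\mathsf S_N$ $(N\ge3)$, $\mathsf H_N$, $\mathsf K_N$ of all, divergence-free, Hamiltonian or contact formal vector fields in $N$ variables.
\item In the standard grading, of depth $2$ for $\mathsf K_N$ and depth $1$ otherwise, the part $Q_{(0)}$ of degree $\ge0$ is the unique maximal open subalgebra.
\item Every linear derivation of $Q$ is an inner derivation plus a multiple of the grading derivation.
\item The algebras $\mathsf W_N$, $\mathsf S_N$, $\mathsf K_N$ have no non-trivial central extensions. The universal central extension of $\mathsf H_N$ is the Poisson algebra $\mathsf P_N$ of formal power series.
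\end{itemize}
Let $Q_{(-1)}$ be the part of degree $\ge-1$. It equals $Q$ except for $\mathsf K_N$, where it is the unique $Q_{(0)}$-stable hyperplane containing $Q_{(0)}$.

If $S$ is infinite-dimensional and simple over $\KK$, then $S\otimes\KK'$ is either one algebra $Q$ or the sum of two conjugate ones. By the uniqueness statements, we get subspaces $S_{(0)}\subset S_{(-1)}$ defined over $\KK$. The subalgebra $S_{(0)}$ is its own normaliser.

\begin{lemma}\label{lem:cartan}
Let $\delta$ be a derivation of such an $S$. If $\delta$ preserves $S_{(0)}$, then it preserves $S_{(-1)}$. If it does not preserve $S_{(0)}$, then $S$ and $\core S_{(0)}$ are connected with respect to $\delta$. In that case the rank of $S/\core S_{(0)}$ is $\dim S_{(-1)}/S_{(0)}$ when $\delta S_{(0)}\subset S_{(-1)}$, and $\dim S/S_{(0)}$ otherwise.
\end{lemma}

\begin{proof}
A derivation preserves each simple factor, so we may work with one algebra $Q$ over $\KK'$. Subtracting from $\delta$ the coefficientwise derivation leaves a linear derivation. So either $\delta$ does not lower degrees, or $\delta=\ad v+(\text{terms of higher degree})$ with $v\neq0$ of degree $-1$ or $-2$.

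In the second case, after a graded automorphism, $v=\partial/\partial s$ for one of the coordinates $s$. For the contact form $dz-\sum p_idq_i$, we have $s=q_1$ in degree $-1$ and $s=z$ in degree $-2$. Denote the other coordinates by $\eta$.

The polynomial elements of $Q$ are freely parametrised by families of polynomials in $s$, on which $\ad v$ acts as $d/ds$:
\begin{itemize}
\item For $\mathsf W_N$, take the coefficients of the monomials in $\eta$ in all components.
\item For $\mathsf K_N$, take the coefficients of the monomials in $\eta$ in the contact Hamiltonian.
\item For $\mathsf H_N$, do the same with the Hamiltonian, replacing the coefficient of $\eta^0$ by its derivative.
\item For $\mathsf S_N$, fix a homogeneous right inverse $R$ of $\operatorname{div}_\eta$. Write a field as $h\,\partial/\partial s-R(\partial h/\partial s)+c$, where $c$ has only $\eta$-components and $\operatorname{div}_\eta c=0$. Expand $h$ and $c$ in homogeneous bases of polynomials, respectively divergence-free fields, in $\eta$.
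\end{itemize}
The values at $s=0$ of these polynomials are homogeneous functionals. They form a basis of $Q^*$ as a module over polynomials in $\ad v$. By induction on the degree, they also form a basis over $\KK'[\delta]$. Moreover, those of negative degree generate the same submodule as $Q_{(0)}^\perp$.

Thus $Q^*$ and $(\core Q_{(0)})^*$ are free. The number of basis elements of negative degree is $N$, except for $\mathsf K_N$ with $s=q_1$, where it is $N-1$.
\end{proof}

\subsection{Splitting and flatness}

\begin{theorem}[Symmetries split off integrators]\label{thm:split}
Let $\Sigma$ be an accessible control-affine system with $m$ inputs, and let $\LL$ be a regular Lie algebra of infinitesimal symmetries of rank $p$. Around every point of an open dense subset of $J^\infty$, the system $\Sigma$ is dynamically equivalent to a product
\[
\Sigma_1\times\Lambda_p:\qquad \dot z=f^1(z)+\sum_{i=1}^{m-p}g^1_i(z)v_i,\qquad \dot y=w,\quad y\in\RR^p .
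\]
The equivalence can be chosen so that $\LL$ projects onto a finite-dimensional Lie algebra of infinitesimal symmetries of $\Sigma_1$.
\end{theorem}

\begin{theorem}[Full rank implies flatness]\label{thm:flat}
If a strongly accessible control-affine system with $m$ inputs has a regular Lie algebra of infinitesimal symmetries of rank $m$, then it is flat around every point of an open dense subset of $J^\infty$. This applies, in particular, if the symmetries span the tangent space at a dense set of points of every $J^k$.
\end{theorem}

\begin{remark}
Neither dynamic feedback nor genericity can be dispensed with. The system $\dot x_1=u_1$, $\dot x_2=u_2$, $\dot x_3=x_2u_1$ has all contact vector fields as symmetries, and they form an algebra of rank $2$. It is not static feedback linearisable. It is not flat around constant trajectories, along which its linear approximation is uncontrollable. Strong accessibility is also needed in Theorem~\ref{thm:flat}, as the system $\dot z=1$, $\dot y=w$ shows.

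Conversely, all vector fields on $\RR^p$ are symmetries of $\Sigma_1\times\Lambda_p$, and they form a regular algebra of rank $p$. So, locally and generically, the flat systems are exactly those dynamically equivalent to a strongly accessible system with a regular symmetry algebra of full rank.
\end{remark}

Both theorems follow from the next statement.

\begin{proposition}\label{prop:key}
Let $\fk\subset\fl$ be admissible subalgebras such that $\fl/\fk$ is connected, of rank $q$. Then there are $y_1,\dots,y_q\in\KK$ whose differentials lie in $\Omega_\fk$ and form a basis of the $\KK[D]$-module $\Omega_\fk/\Omega_\fl$.
\end{proposition}

\begin{proof}
It is sufficient to find a subspace $\fe$ with the following property:
\begin{equation}\label{eq:crit}
\fe\text{ is open in }\fl,\quad \dim\fl/\fe=q,\quad \core\fe=\fk,\quad \rho(\fe)\text{ is involutive}.
\end{equation}
Indeed, Lemma~\ref{lem:frob}(a) then gives $\Omega_\fe=\Omega_\fl+\spn\{dy_1,\dots,dy_q\}$. These $q$ differentials generate the module $\Omega_\fk/\Omega_\fl$ of rank $q$, so they form a basis. We will obtain \eqref{eq:crit} in all cases except that of Step~3.

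\medskip\noindent\emph{Step 1. Induction.}
We use induction on $q$. If $q=0$, then $\fk=\fl$. Let $q>0$, and suppose that there is an admissible $\fm$ with $\fk\subset\fm\subsetneq\fl$ and $\dim\fm/\fk=\infty$. By Lemmas~\ref{lem:adm}(b) and~\ref{lem:conn}, $\fm'=\fk+\fm^\circ$ is admissible. Both $\fm'/\fk$ and $\fl/\fm'$ are non-zero and connected, so both have rank less than $q$. The union of the two bases given by induction is the required basis. We may therefore assume that
\begin{equation}\label{eq:prim}
\dim\fm/\fk<\infty\quad\text{for every admissible }\fm\text{ with }\fk\subset\fm\subsetneq\fl .
\end{equation}

\medskip\noindent\emph{Step 2. A minimal ideal.}
The largest ideal of $\fl$ contained in $\fk$ is closed and stable under every derivation preserving $\fk$ and $\fl$. In particular, it is invariant. Let $\fs$ and $\ft$ be the quotients of $\fl$ and $\fk$ by this ideal. Since $\fk$ is admissible, $\ft=\core\fp$ for a proper open equivariant subalgebra $\fp$ of $\fs$.

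Let $\fa\ne0$ be a connected invariant ideal of $\fs$; the ideal $\fs^\circ$ is one. Then $(\fa+\ft)/\ft$ is non-zero and connected, hence infinite-dimensional. By Lemma~\ref{lem:adm}(b) and \eqref{eq:prim},
\[
\fs=\fa+\ft .
\]
This equality passes to the intersection of a chain of such ideals, and so does connectedness. By Zorn's lemma we may take $\fa$ minimal. By Lemma~\ref{lem:conn}, either $\fa$ is abelian or $\fa=[\fa,\fa]$. Put $\fb=\fa\cap\ft$, so that $\fl/\fk=\fa/\fb$.

We claim that \emph{every invariant ideal $\fn$ of $\fs$ with $\fn\subsetneq\fa$ is finite-dimensional, central in $\fa$, and meets $\ft$ trivially}. By minimality, $\fn^\circ=0$. So the finitely generated dual of $\fn/(\fn\cap\ft)$ is torsion, and this quotient is finite-dimensional. Lemma~\ref{lem:conn}, applied to the bracket $\fa\times(\fn\cap\ft)\to\fn/(\fn\cap\ft)$, shows that $\fa$ normalises $\fn\cap\ft$. So does $\ft$. Hence $\fn\cap\ft$ is an ideal of $\fs$ inside $\ft$, and it vanishes. Thus $\dim\fn<\infty$, and Lemma~\ref{lem:conn} gives $[\fa,\fn]=0$.

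\medskip\noindent\emph{Step 3. The abelian case.}
Suppose that $\fa$ is abelian. Then $\fb$ is an ideal of $\fs$, so $\fb=0$ and $M:=\fa^*=\Omega_\fk/\Omega_\fl$. The subspaces $\fa\cap\fp_j$ are equivariant ideals of $\fs$ with zero intersection. So they are stable under $\partial_{\rho l}=\nabla_l-\ad l$ for all $l\in\fl$.

Thus $M$ is the union of the finite-dimensional spaces $M_j=(\fa\cap\fp_j)^\perp$. Each of them carries the connection $\partial$ along $\rho(\fl)$, which is flat by \eqref{eq:flat}. By Lemma~\ref{lem:frob}(c), each $M_j$ has a parallel basis. Therefore $M=\KK\otimes_{\KK_\fl}M^\partial$, where $M^\partial$ is the space of parallel elements and $\KK_\fl=\{c\in\KK:dc\in\Omega_\fl\}$.

By \eqref{eq:flat}, $M^\partial$ is a $\KK_\fl[D]$-module. It is torsion-free, and it is generated by a parallel basis of $M_0$. So it is free, and a basis $\lambda_1,\dots,\lambda_q$ of it is also a $\KK[D]$-basis of $M$.

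Represent $\lambda=\lambda_i$ by $\omega\in\Omega_\fk$. By \eqref{eq:anchor}, for $a,c\in\fl$,
\[
d\omega(\rho a,\rho c)=(\rho a)\lambda(c)-(\rho c)\lambda(a)-\lambda\big(\partial_{\rho a}c-\partial_{\rho c}a+[a,c]\big).
\]
We check that this vanishes in three cases.
\begin{itemize}
\item If $a$ and $c$ project into $\fa$, it vanishes because $\lambda$ is parallel and $\fa$ is abelian.
\item If $a\in\fk$ and $c$ projects into $\fa$, the argument of the last term is $\partial_{\rho a}c-\nabla_ca$. Here $\lambda(a)=\lambda(\nabla_ca)=0$, and the remaining terms cancel because $\lambda$ is parallel.
\item If $a,c\in\fk$, it vanishes because $\rho(\fk)$ is involutive.
\end{itemize}
Hence $d\omega\in\Omega_\fl\wedge\Omega$, and Lemma~\ref{lem:frob}(b) gives the required functions.

\medskip\noindent\emph{Step 4. A simple quotient.}
From now on $\fa=[\fa,\fa]$. Following \cite{G68}, put
\[
P^0=\fa\cap\fp,\qquad P^{j+1}=\{a\in P^j:[a,\fa]\subset P^j\}.
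\]
These subspaces are open, they satisfy $[P^i,P^j]\subset P^{i+j}$, and $P^\infty=\bigcap P^j$ is a proper ideal of $\fa$.

Suppose that a closed ideal $I\supset P^\infty$ satisfies $I+P^1=\fa$. Taking brackets repeatedly gives $I+P^j=\fa$ for all $j$, so $I=\fa$. Since $P^1$ has finite codimension, it follows that the union of a chain of proper closed ideals containing $P^\infty$ has proper closure. So there is a maximal such ideal $I$, and $S=\fa/I$ is simple.

Let $\delta$ be one of the derivations $\nabla_a$ $(a\in\fg)$ or $\ad t$ $(t\in\ft)$. It preserves every $P^j$. Hence every element of $S^*\subset\bigcup(P^j)^\perp$ is $\delta$-torsion. By Lemma~\ref{lem:current}(a), $\delta I\subset I$. So $I$ is an equivariant ideal of $\fs$, and the claim of Step~2 applies to $\fn=\core I$. If $\dim S=\infty$, Lemma~\ref{lem:cartan} shows moreover that $\delta$ preserves $S_{(0)}$ and $S_{(-1)}$.

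Call $A\subset\fa$ \emph{good} if it is a proper open equivariant subalgebra that contains $\fb$ and is normalised by $\ft$. If $\dim S=\infty$, the preimage $\fa^+$ of $S_{(0)}$ is good; it contains $\fb$ because $S_{(0)}$ is its own normaliser.

For a subspace $A\subset\fa$, let $\tilde A$ be the preimage in $\fl$ of $A+\ft$. If $A$ is good, then $\tilde A$ is an open equivariant subalgebra of $\fl$. In particular, $\rho(\tilde A)$ is involutive by \eqref{eq:anchor}. By Lemma~\ref{lem:adm}(a) and \eqref{eq:prim}, $(\core A)/\fb$ is finite-dimensional. Consequently,
\begin{equation}\label{eq:good}
\text{if $A$ is good and $\core A$ is connected, then }\core A=\fb .
\end{equation}

\medskip\noindent\emph{Step 5. The case $DI\not\subset I$.}
By Lemma~\ref{lem:current}, $\core I=0$, and a basis of $S^*$ is a $\KK[D]$-basis of $\fa^*$.

Suppose first that there is a good $A\supset I$. Then $(\core A)^*=\fa^*/\KK[D]A^\perp$ is free, so $\core A=\fb$ by \eqref{eq:good}. Moreover, $\fa/\fb$ has rank $\dim A^\perp$. Thus $\fe=\tilde A$ satisfies \eqref{eq:crit}. This covers the case $\dim S=\infty$, with $A=\fa^+$. It also covers the case $\dim S<\infty$ and $\fb+I\ne\fa$, with $A=\fb+I$.

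There remains the case $\dim S<\infty$ and $\fb+I=\fa$. With the notation of Lemma~\ref{lem:current}, the image $B_j$ of $D^j(\fb\cap I^j)$ in $S$ is an ideal. Suppose that $\fb\cap I\ne0$. Applying a suitable power of $D$ to a non-zero element of it gives $B_1\neq0$, so $B_1=S$. By \eqref{eq:raise}, $B_j=S$ for all $j$. Hence $\fb=\fa$, which is absurd.

So $\fa=\fb\oplus I$, and $q=\dim S$. The subalgebra $A=\fb\oplus I^2$ is good and has codimension $\dim S$. If $0\ne c\in I^2$, then some $D^jc$ lies in $I\setminus I^2$, hence outside $A$. Therefore $\core A=\fb$, and $\fe=\tilde A$ satisfies \eqref{eq:crit}.

\medskip\noindent\emph{Step 6. The case $DI\subset I$.}
Now $I$ is finite-dimensional and central, and $I\cap\fb=0$. The quotient $S$ is connected. So it is infinite-dimensional, $D$ does not preserve $S_{(0)}$, and Lemma~\ref{lem:cartan} applies.

If $I=0$, then $\core S_{(0)}=\fb$ by \eqref{eq:good}. If in addition $q=\dim S/S_{(0)}$, then $\fe=\widetilde{S_{(0)}}$ satisfies \eqref{eq:crit}. Two situations remain.

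\emph{(i) $I=0$, $S$ is of contact type, and $DS_{(0)}\subset S_{(-1)}$.} We put $A=S_{(0)}$ and $G=S_{(-1)}$.

\emph{(ii) $I\ne0$.} Then $S$ is of Hamiltonian type, and $\fa\otimes\KK'$ is a quotient of $\mathsf P_N$ or $\mathsf P_N\oplus\mathsf P_N$ by a central subspace. We put $A=[\fa^+,\fa^+]$ and $G=[\fa,A]$. These are the images of the power series vanishing at the origin to order at least $2$ and at least $1$, respectively. Hence $\fa^+=A\oplus I$, $\fa=G\oplus I$ and $A=[A,A]$. The last equality gives $DA\subset G$.

It follows that $A\cap\core\fa^+$ is $D$-stable, so $\core\fa^+=\core A\oplus I$. Thus $\core A\cong\core S_{(0)}$ is connected. Since $\fb$ is $D$-stable and of finite codimension in $\core\fa^+$, it contains $\core A$. As $\fb\cap I=0$, we get $\fb=\core A$. Finally, $q=\dim S/S_{(0)}=\dim G/A$ by Lemma~\ref{lem:cartan}.

In both situations $A$ is good, $G\supset A$ is equivariant and normalised by $A+\ft$, and
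\[
DA\subset G,\qquad\core A=\fb,\qquad q=\dim G/A .
\]
The codimension $r$ of $G$ in $\fa$ is $1$ or $2$. If $r=2$, then over $\KK'$ the triple $(\fa,G,A)$ is the direct sum of two conjugate triples $(\fa',G',A')$ and $(\fa'',G'',A'')$ of codimension one. The ideals $\fa'$ and $\fa''$ are perfect, so they are stable under all derivations of $\fa$.

\medskip\noindent\emph{Step 7. Solving the last constraint.}
We finish the two situations of Step~6. The idea is that used in \cite{CLM} for systems with one more state than inputs.

If $r=1$, put $\fq=\tilde A$ and $\fr=\tilde G$. If $r=2$, extend the scalars to $\KK'$ and put $\fq=\widetilde{A'+\fa''}$ and $\fr=\widetilde{G'+\fa''}$; then $\fq+\bar\fq=\fl$ and $\fq\cap\bar\fq=\tilde A$. In both cases $\fq$ is an open equivariant subalgebra of $\fl$. It normalises the equivariant hyperplane $\fr\supset\fq$, and $D\fq\subset\fr$.

By Lemma~\ref{lem:frob}(a), $\Omega_\fq/\Omega_\fl$ has a basis $d\chi_1,\dots,d\chi_\nu$, where the $\chi_j$ are complex if $r=2$. After renumbering, $\fr$ is the kernel of
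\[
\alpha=d\chi_\nu-\sum_{j<\nu}c_j\,d\chi_j .
\]
The functional $D\alpha$ vanishes on $\fq$. It is not a multiple of $\alpha$, because $(\fl/\fk)^*$ is torsion-free. So there are $i<\nu$ and $e\in\fr$ such that
\[
(\rho e)\chi_j=\delta_{ij}\quad(j<\nu),\qquad (D\alpha)(e)\ne0 .
\]
If $r=2$, we choose $e$ projecting into $G'$, so that $\bar e\in\fq$.

For $a\in\fq$, the field $[\rho a,\rho e]$ lies in $\rho(\fr)$ by \eqref{eq:anchor}, and it annihilates $\chi_j$ for $j<\nu$. It therefore annihilates $\chi_\nu$ as well, so
\begin{equation}\label{eq:proj}
[\rho(\fq),\rho e]\subset\rho(\fq).
\end{equation}
Put $\fe=\tilde A+\KK e$ if $r=1$, and $\fe=\tilde A+\KK\operatorname{Re}e+\KK\operatorname{Im}e$ if $r=2$. Its codimension in $\fl$ is $\dim\fa/A-r=q$.

For $r=1$, the distribution $\rho(\fe)$ is involutive by \eqref{eq:proj}. For $r=2$, we use \eqref{eq:proj}, its conjugate, and the relations $\bar e\in\fq$, $e\in\bar\fq$. They show that all brackets among $\rho(\tilde A)$, $\rho e$ and $\rho\bar e$ lie in $\rho(\fq)\cap\rho(\bar\fq)=\rho(\tilde A)$. So $\rho(\fe)$ is again involutive.

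Finally, $\alpha$ vanishes on $\fe$. So if $a$ and $Da$ lie in $\fe$, then $(D\alpha)(a)=0$, which forces $a\in\tilde A$. Thus $\core\fe=\core\tilde A=\fk$, and \eqref{eq:crit} holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
The set of points around which the conclusion holds is open. We show that it meets the arbitrary open set $\OO$ with which we started.

The subalgebra $\fl=\fh+\fg^\circ$ is open and invariant, hence admissible. The quotient $\fl/\fh$ is connected of rank $p$. Proposition~\ref{prop:key} gives functions $y=(y_1,\dots,y_p)$ whose differentials form a $\KK[D]$-basis of $\Omega/\Omega_\fl$.

\emph{The system $\Sigma_1$.} The module $\Omega_\fl$ is exact, finitely generated and of rank $m-p$. By \eqref{eq:anchor}, $[b,\rho a]=\rho(\nabla_{\hat b}a)$ for $b\in\LL$, so $\LL$ preserves the field $\KK_\fl=\{c:dc\in\Omega_\fl\}$. Take finitely many functions whose differentials generate $\Omega_\fl$. Let $Z_0$ be the span of the differentials of these functions and of all their iterated derivatives along $\LL$. All of them are functions on a single $J^k$, so $\dim Z_0<\infty$.

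Put $Z_j=Z_0+DZ_0+\dots+D^jZ_0$. These spaces are exact and $\LL$-stable, and $\dim Z_{j+1}/Z_j=m-p$ for all $j\ge j_0$, say. Choose functions $z'$ whose differentials form a basis of $Z_{j_0}$. Choose $m-p$ components $z''$ of $Dz'$ whose differentials complete it to a basis of $Z_{j_0+1}$. Put $z=(z',z'')$ and $v=Dz''$. Then locally
\[
Dz'=\varphi(z),\qquad Dz''=v,
\]
which is a control-affine system $\Sigma_1$ with $m-p$ inputs. The differentials of $z$, $D^jv$ and $D^jy$, $j\ge0$, form a $\KK$-basis of $\Omega$.

\emph{The equivalence.} Let $\Phi$ be the map with components $z,D^jv,D^jy$ into the jet space of $\Sigma_1\times\Lambda_p$. It intertwines the total derivatives, and each finite truncation of it is a submersion on a member of $\FF$. Locally on a member of $\FF$ we have $(x,u)=\Psi_0\circ\Phi$, where $\Psi_0$ has finite order. Extend $\Psi_0$ to a map $\Psi$ by total differentiation. Then $\Psi\circ\Phi=\mathrm{id}$.

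Two sets of identities remain to be checked: that $\Psi_0$ satisfies the equations of $\Sigma$, and that $z,v,y$ composed with $\Psi$ are the corresponding coordinates. They have a finite order, known in advance, and they hold after composition with $\Phi$. So they hold identically near any point at which the truncation of that order is a submersion. There $\Psi$ is a local inverse of $\Phi$.

\emph{The action on $\Sigma_1$.} Choose $b_1,\dots,b_\ell\in\LL$ giving a basis of $\fg/\fl$, and forms $\omega_i\in\Omega_\fl$ with $\omega_i(b_j)=\delta_{ij}$. The forms $D\omega_i$ and $dz-\sum_ib_i(z)\omega_i$ belong to $\Omega_\fl$ and vanish on every $b_j$. So they belong to $\Omega_\fg$.

On $\OO_k$, finitely many fixed elements of $\LL$ span the values of all of $\LL$ in $TJ^k$. Hence there is a single member of $\FF$ on which
\[
b(z)=\sum_i\omega_i(b)\,b_i(z),\qquad D\big(\omega_i(b)\big)=0\qquad\text{for all }b\in\LL .
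\]
By accessibility, the coefficients $\omega_i(b)$ are locally constant. Since $Z_{j_0+1}$ is $\LL$-stable, each $b_i(z)$ is locally a function of $z$. Thus $\LL$ projects onto a Lie algebra of vector fields in $z$ of dimension at most $\ell$. These fields are symmetries of $\Sigma_1$, because $\LL$ commutes with $D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
For $p=m$ the system $\Sigma_1$ has no inputs, so $Dz=f^1(z)$. By strong accessibility, $z$ is locally constant. Since its components have independent differentials, $z$ has no components, and $\Sigma$ is dynamically equivalent to $\Lambda_m$.
\end{proof}

\subsection{Characterisation by the abstract symmetry algebra}

Let $\fw=\RR[s]\,d/ds$ be the Lie algebra of polynomial vector fields on the line. A controllable linear system with $m$ inputs is feedback equivalent to $m$ chains of integrators, and the output of each chain can be reparametrised independently. So its symmetry algebra contains the direct sum $\fw^m$.

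\begin{theorem}[Linear systems are determined by their symmetries]\label{thm:abstract}
Let $\Sigma$ be an analytic accessible control-affine system with $m$ inputs. Every Lie algebra of analytic infinitesimal symmetries of $\Sigma$ that is abstractly isomorphic to $\fw^q$ has rank at least $q$.

In particular, suppose that $\Sigma$ is strongly accessible and that its algebra of analytic infinitesimal symmetries is isomorphic to that of a controllable linear system with $m$ inputs. Then $\Sigma$ is flat around every point of an open dense subset of $J^\infty$.
\end{theorem}

\begin{proof}
Let $\LL=\fw_1\oplus\dots\oplus\fw_q$ with $\fw_i\cong\fw$. Let $\fg^i\subset\fg$ be the closed $\KK$-span of the Taylor series of $\fw_i$. These are commuting $D$-stable ideals of $\fg$.

Each $\fw_i$ has positive rank. Otherwise Theorem~\ref{thm:split} with $p=0$ would make its restriction to some open set finite-dimensional, contradicting analyticity. Hence the ideal $\fa=(\fg^i)^\circ$ is not contained in $\fh$.

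We show that $\fa$ has no proper open ideal, using a classical device (compare \cite{Am}). Let $B$ be a subalgebra of finite codimension in $W=\KK[s]\partial_s$. The subspace $\{c\in B:[c,W]\subset B\}$ also has finite codimension. So it contains $h\partial_s$ and $sh\partial_s$ for some polynomial $h\ne0$. Since
\[
[h\partial_s,s\psi\partial_s]-[sh\partial_s,\psi\partial_s]=2h\psi\,\partial_s ,
\]
we get $hW\subset B$.

Now $W$ maps onto a dense subalgebra of $\fg^i$, and $\fg^i$ has a basis of neighbourhoods of zero consisting of open subalgebras. So $\fg^i$ is a quotient of the completion of $W$ with respect to all the $hW$. This completion is a product, over the primes of $\KK[s]$, of copies of $\mathsf W_1$ over $\KK$ or $\KK'$. These factors are simple and infinite-dimensional. Closed ideals of such a product are subproducts. Hence $\fa$ is itself such a product, and it has no proper open ideal.

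Put $\fc=\fg^1+\dots+\fg^{i-1}$, and suppose that $\fa\subset\fc+\fh$. Since $\fc$ commutes with $\fa$,
\[
[\fa\cap\fg^+,\fa]\subset[\fa\cap\fg^+,\fh]\subset\fa\cap\fg^+ .
\]
Thus $\fa\cap\fg^+$ is an open ideal of $\fa$, and it equals $\fa$. Then $\fa\subset\core\fg^+=\fh$, a contradiction.

So $(\fa+\fc+\fh)/(\fc+\fh)$ is non-zero and connected, and it has positive rank. Summing over $i$ shows that $\fg/\fh$ has rank at least $q$. The last assertion follows by taking $q=m$ and applying Theorem~\ref{thm:flat}.
\end{proof}

\section{Conclusions}

For an accessible control-affine system, a regular symmetry algebra of rank $p$ splits off $p$ integrators, locally around generic jets and by dynamic feedback. What remains carries only a finite-dimensional quotient of the algebra. Full rank forces generic flatness of strongly accessible systems, and in the analytic case a suitable abstract Lie algebra is enough to guarantee it. The problem of \cite{SR} for finite-dimensional algebras is not addressed here. Our method also gives no description of the exceptional set of jets, which suggests the following question, in the spirit of \cite{RT}.

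\paragraph{Problem.}
Let $\Sigma$ be analytic and strongly accessible, with a symmetry algebra of full rank. Is $\Sigma$ flat around every equilibrium at which its linear approximation is controllable?

\end{document}
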